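# A SHORT CONVERGENCE PROOF FOR A SMOOTHING NEWTON METHOD FOR A CLASS OF NON-LIPSCHITZIAN COMPLEMENTARITY PROBLEMS WITH $P_0$-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the inexact smoothing Newton method of Zhou, Caccetta, and Teo for the complementarity problem with $F(x)=Mx+Bx^p+q$, where $M$ is a $P_0$-matrix, $B$ is a positive diagonal matrix, and $0<p<1$. From one elementary inequality we obtain a short, self-contained proof that the problem has a unique solution and that the method converges globally and superlinearly. The convergence is Q-quadratic unless $p>1/2$ and strict complementarity fails at an index whose column in $M$ is nonzero. In that case we prove order at least $1/p$. A scalar example shows that this order is sharp, so the quadratic rate originally asserted for all cases is false as stated.

**Key words.** complementarity problems, non-Lipschitzian functions, $P_0$-matrix, smoothing Newton method, error bound, superlinear convergence

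**AMS subject classifications.** 90C33, 90C30, 65H10

## 1. Introduction

Fix an $n\times n$ matrix $M$, a matrix $B=\operatorname{diag}(B_1,\dots,B_n)$ with all $B_i>0$, a vector $q\in\mathbb R^n$, and an exponent $p\in(0,1)$. With powers taken componentwise, put

$$F(x)=Mx+Bx^p+q,\qquad x\in\mathbb R^n_+ .$$

The nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Problems of this form come from discretizing reaction-diffusion equations with a free boundary, such as $-\Delta u+\lambda u^p=0$; see [1, 10]. They are awkward for Newton's method because $F$ is not locally Lipschitz on the boundary of the orthant.

Chen [2] treated the corresponding system of equations, for symmetric positive definite $M$, by a change of variables that restores Lipschitz continuity. Alefeld and Chen [1] solved (1.1) by a regularized projection method when $M$ is an $H$-matrix with positive diagonal. Zhou, Caccetta, and Teo [10] combined Chen's change of variables with an inexact form of the smoothing Newton method of Qi, Sun, and Zhou [6]. They assume only that $M$ is a *$P_0$-matrix*, which means that each $u\neq0$ has an index $i$ with

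$$u_i\ne0\quad\text{and}\quad u_i(Mu)_i\ge0. \tag{1.2}$$

Their main result [10, Theorems 3.1–3.3] states that the method is well defined, that it converges from any starting point and yields the unique solution of (1.1), and that its rate is Q-quadratic.

The only earlier argument we know for this result is the one in [10]. It imports existence and uniqueness theorems from [4], proves two boundedness statements separately, and examines the nonsingularity of the Jacobians and of their limits. For the rate it invokes strong semismoothness and refers to the proof of [6, Theorem 23].

In this paper one inequality, proved by sorting the components of a vector (Lemma 2.1), replaces all of that structural theory. It shows that the reformulated map has bounded level sets and a Lipschitz inverse on each of them. Uniqueness and a uniform bound on the inverse Jacobians follow at once. The iterates form a Cauchy sequence, which gives existence as well. The rate follows from Taylor's theorem and Euler's identity for homogeneous functions. The proofs use only calculus and elementary linear algebra.

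One assertion of [10] has to be corrected. For every $p>1/2$ there is a problem with a degenerate solution on which the order of convergence is exactly $1/p<2$. The source of the error is the strong semismoothness claimed in [10, Proposition 2.5]. We prove the quadratic rate in every case in which that property does hold at the solution, and order at least $1/p$ in the remaining cases. All the other assertions of [10, Theorems 3.1–3.3] are proved as stated, for the same algorithm and under the same hypothesis.

Several ideas below are borrowed. The classical qualitative theory of equations built from a $P_0$-matrix and increasing diagonal maps is due to Sandberg and Willson [9]. Applying (1.2) to a truncated vector is a standard way to prove boundedness by contradiction; see Facchinei and Kanzow [3] and [10, Propositions 2.2 and 3.1]. Lemma 2.1 is a finite, quantitative form of that argument. The line search and unit step arguments follow the usual pattern, as in [6, 10], and Euler's identity is a familiar tool for homogeneous NCP functions. Orders between 1 and 2 for nonsmooth Newton methods appear in Qi and Sun [7].

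Section 2 contains the reformulation and the basic estimate. The algorithm is stated and analyzed in section 3, the counterexample is given in section 4, and section 5 concludes.

As to notation, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm, with the same symbols for the induced matrix norms. The $i$th column of $M$ is $M_i$, and $z_+=\max(z,0)$ componentwise. Throughout, $r=1/p>1$.

## 2. An equivalent formulation and an error bound

The Chen–Harker–Kanzow–Smale function (see [5]) is

$$\phi(t,s)=\frac{s+\sqrt{s^2+4t^2}}2,\qquad (t,s)\in\mathbb R^2 .$$

It has the following properties.

* **(a)** $\phi$ is convex, Lipschitz, and positively homogeneous of degree one. Moreover, $\phi(t,s)\ge\phi(0,s)=s_+$ and $\phi\cdot(\phi-s)=t^2$.
* **(b)** Both $\phi(t,s)$ and $s-\phi(t,s)$ are nondecreasing in $s$.
* **(c)** Both $\phi$ and $\phi^r$ are of class $C^2$ on $\mathbb R^2\setminus\{0\}$.

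Properties (a) and (b) are read off from the formula. In (c), only $\phi^r$ at the points with $t=0$ and $s<0$ needs comment. Near such a point $\phi^r=|t|^{2r}(\phi-s)^{-r}$, which is $C^2$ because $2r>2$.

For $w=(t,z)\in\mathbb R\times\mathbb R^n$, let $\phi(t,z)$ be the vector with components $\phi(t,z_i)$. The method of [10] is applied to a smoothed version of Robinson's normal map [8]:

$$H(w)=\begin{pmatrix}t\\ G(t,z)\end{pmatrix},\qquad G(t,z)=M\phi(t,z)^r+B\phi(t,z)+z-\phi(t,z)+q. \tag{2.1}$$

By (a) and (c), $H$ is Lipschitz on bounded sets and $C^2$ on $\{t>0\}$.

**PROPOSITION 2.1.** *The formula $x=(z_+)^r$ gives a bijection from the zeros $(0,z)$ of $H$ to the solutions of NCP($F$). Its inverse is $z=x^p-F(x)$.*

*Proof.* For $x=(z_+)^r$ we have $G(0,z)=F(x)-(-z)_+$. If this vanishes, then $x$ satisfies (1.1) and $z=x^p-F(x)$. Conversely, if $x$ satisfies (1.1), then $z=x^p-F(x)$ has $z_+=x^p$ and $(-z)_+=F(x)$, so $G(0,z)=0$. $\square$

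The next lemma is the only place where (1.2) is used directly.

**LEMMA 2.1.** *Let $M$ be a $P_0$-matrix and let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing. Suppose that $u,v\in\mathbb R^n$ satisfy $u_iv_i\ge0$ and $|u_i|\le\omega(|v_i|)$ for all $i$. Then*

$$\|v\|_\infty\le f^{n}(0),\qquad\text{where } f(s)=\|Mu+v\|_\infty+\|M\|_\infty\,\omega(s) \tag{2.2}$$

*and $f^n$ is the $n$-fold composition of $f$. In particular, if $\omega(s)=Ks$ and $\kappa=K\|M\|_\infty$, then*

$$\|v\|_\infty\le(1+\kappa+\dots+\kappa^{n-1})\,\|Mu+v\|_\infty . \tag{2.3}$$

*Proof.* Relabel the indices so that $|v_1|\le\dots\le|v_n|$, and put $v_0=0$. Fix $j\in\{1,\dots,n\}$ and let $\hat u=(0,\dots,0,u_j,\dots,u_n)^T$. There is an $i\ge j$ with $v_i(M\hat u)_i\ge0$: take the index supplied by (1.2) if $\hat u\ne0$, and $i=j$ otherwise. Hence

$$|v_j|\le|v_i|\le|v_i+(M\hat u)_i|\le\|Mu+v\|_\infty+\|M\|_\infty\|u-\hat u\|_\infty\le f(|v_{j-1}|).$$

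Since $f$ is nondecreasing, induction on $j$ gives (2.2). $\square$

**PROPOSITION 2.2.** *Let $M$ be a $P_0$-matrix and let $\rho>0$. Then $L=\{w:\|H(w)\|<\rho\}$ is bounded, and there is a constant $C$ such that*

$$\|w-\tilde w\|\le C\,\|H(w)-H(\tilde w)\|\qquad\text{for all } w,\tilde w\in L. \tag{2.4}$$

*At every $w=(t,z)\in L$ with $t>0$, the Jacobian $H'(w)$ is nonsingular and*

$$\|H'(w)^{-1}\|\le C. \tag{2.5}$$

*Proof.* Given $t,z,\tilde z$, put $y=\phi(t,z)$ and $\tilde y=\phi(t,\tilde z)$. Then $G(t,z)-G(t,\tilde z)=Mu+v$, where

$$u=y^r-\tilde y^r,\qquad v=B(y-\tilde y)+\big[(z-y)-(\tilde z-\tilde y)\big].$$

By (b), $u_i$ and the two summands of $v_i$ are all nonnegative if $z_i\ge\tilde z_i$, and all nonpositive otherwise. With $m=\min\{1,B_1,\dots,B_n\}$, it follows that

$$u_iv_i\ge0,\qquad |y_i-\tilde y_i|\le|z_i-\tilde z_i|\le|v_i|/m. \tag{2.6}$$

First let $(t,z)\in L$ and $\tilde z=0$. Then $\tilde y_i=|t|<\rho$, so

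$$|u_i|\le(\rho+|v_i|/m)^r,\qquad \|Mu+v\|\le\rho+\max_{|s|\le\rho}\|G(s,0)\|.$$

Thus (2.2) bounds $v$, and hence $z$, uniformly on $L$. So $L$ is bounded.

Next let $w=(t,z)$ and $\tilde w=(\tilde t,\tilde z)$ lie in $L$. Now $y$ and $\tilde y$ range over a bounded set, so (2.6) gives $|u_i|\le K|v_i|$ for a fixed $K$. By (2.6), (2.3), and the Lipschitz continuity of $G$ on bounded sets,

$$\|z-\tilde z\|\le C_1\|G(t,z)-G(t,\tilde z)\|\le C_1\|G(w)-G(\tilde w)\|+C_2|t-\tilde t|,$$

with $C_1,C_2$ independent of $w,\tilde w$. Since $t-\tilde t$ is the first component of $H(w)-H(\tilde w)$, this proves (2.4).

Finally, $L$ is open. If $t>0$, take $\tilde w=w+\alpha d$ in (2.4), divide by $\alpha$, and let $\alpha\downarrow0$. This gives $\|d\|\le C\|H'(w)d\|$ for every $d$, which is (2.5). $\square$

## 3. The algorithm and its convergence

We now state Algorithm 3.1 of [10]. Its parameters are $\bar t>0$, $\gamma,\delta\in(0,1)$, and $\sigma\in(0,\frac12)$, subject to $\theta:=2\gamma\bar t<1$. The merit function is $\psi(w)=\|H(w)\|^2$. We write $w^k=(t^k,z^k)$ and $\psi_k=\psi(w^k)$.

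**ALGORITHM 3.1.**

**Step 0.** Take $t^0=\bar t$, any $z^0\in\mathbb R^n$, and $k=0$.

**Step 1.** Stop if $\psi_k=0$. Otherwise put $\beta_k=\gamma\min\{1,\psi_k\}$.

**Step 2.** Find $d^k=(\Delta t^k,\Delta z^k)$ such that

$$H(w^k)+H'(w^k)d^k=b^k:=\begin{pmatrix}\beta_k\bar t\\ R_k\end{pmatrix}\quad\text{for some } R_k \text{ with }\|R_k\|\le\beta_k\bar t. \tag{3.1}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$\psi(w^k+\alpha d^k)\le[1-2\sigma(1-\theta)\alpha]\,\psi_k. \tag{3.2}$$

**Step 4.** Put $w^{k+1}=w^k+\alpha_kd^k$, increase $k$ by one, and return to Step 1.

Two immediate consequences of (3.1) are

$$\|b^k\|\le\theta\min\{1,\psi_k\}\le\theta\|H(w^k)\| \tag{3.3}$$

and

$$t^k+\alpha\Delta t^k=(1-\alpha)t^k+\alpha\beta_k\bar t. \tag{3.4}$$

**THEOREM 3.1.** *Let $M$ be a $P_0$-matrix. For every $z^0$ and every admissible choice of the residuals $R_k$, Algorithm 3.1 is well defined and generates an infinite sequence with $t^k>0$. The map $H$ has exactly one zero $w^*=(0,z^*)$, and $w^k\to w^*$. The problem NCP($F$) has exactly one solution $x^*$, and $x^k:=(z^k_+)^{1/p}\to x^*$.*

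*Proof.* Apply Proposition 2.2 with some $\rho>\|H(w^0)\|$. Suppose that $w^k\in L$ and $t^k>0$, as is the case for $k=0$. Then $\psi_k>0$. By (2.5) and (3.3), the system (3.1) is solvable, $\|d^k\|\le2C\rho$, and

$$\psi'(w^k)d^k=2H(w^k)^T\big(b^k-H(w^k)\big)\le-2(1-\theta)\psi_k<0. \tag{3.5}$$

Since $\sigma<1$, Step 3 terminates. Then $\psi_{k+1}<\psi_k$, so $w^{k+1}\in L$, and $t^{k+1}>0$ by (3.4). By induction the sequence is infinite and stays in $L$.

Suppose that $\psi_k$ decreases to a limit $\eta>0$, and put $\tau=\gamma\bar t\min\{1,\eta\}$. We have $t^0\ge\tau$ and $\beta_k\bar t\ge\tau$ for all $k$. By (3.4) and induction, all the segments $[w^k,w^k+d^k]$ lie in $\{t\ge\tau\}$. They also lie in a fixed ball, so the Hessian of $\psi$ is uniformly bounded on them. By (3.5) and Taylor's theorem, there is a $\Lambda>0$ such that

$$\psi(w^k+\alpha d^k)\le[1-2(1-\theta)\alpha]\psi_k+\Lambda\alpha^2\qquad(k\ge0,\ 0\le\alpha\le1).$$

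Thus (3.2) holds for every $\alpha\in(0,1]$ with $\Lambda\alpha\le2(1-\sigma)(1-\theta)\eta$. Hence $\inf_k\alpha_k>0$, and then (3.2) forces $\psi_k\to0$, a contradiction.

Therefore $H(w^k)\to0$. By (2.4), $\{w^k\}$ is a Cauchy sequence, and its limit $w^*$ is a zero of $H$. Every zero lies in $L$, so (2.4) excludes any other. The statements about $x^*$ follow from Proposition 2.1 and continuity. $\square$

The rate depends on the set of degenerate indices, which by Proposition 2.1 is

$$I=\{i:x_i^*=F_i(x^*)=0\}=\{i:z_i^*=0\}.$$

**LEMMA 3.1.** *In the setting of Theorem 3.1, as $w=(t,z)\to w^*$ with $t>0$,*

$$H'(w)(w-w^*)-H(w)=S(w)+O(\|w-w^*\|^2), \tag{3.6}$$

*where*

$$S(w)=(r-1)\sum_{i\in I}\phi(t,z_i)^r\begin{pmatrix}0\\ M_i\end{pmatrix}.$$

*Proof.* The expression $E[g]=g'(w)(w-w^*)-g(w)+g(w^*)$ is linear in $g$ and vanishes when $g$ is affine. The left side of (3.6) is $E[H]$. By (2.1), it suffices to evaluate $E$ on $g_i(w)=\phi(t,z_i)$ and on $g_i^r$.

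If $i\notin I$, both functions are $C^2$ near $w^*$ by (c), so they contribute $O(\|w-w^*\|^2)$. If $i\in I$, they are positively homogeneous functions of $w-w^*$, of degrees $1$ and $r$. Euler's identity then gives $E[g_i]=0$ and $E[g_i^r]=(r-1)g_i(w)^r$. $\square$

**THEOREM 3.2.** *Let $M$ be a $P_0$-matrix, and put*

$$\nu=\begin{cases}2&\text{if } p\le\frac12,\text{ or if } M_i=0\text{ for every } i\in I,\\ 1/p&\text{otherwise.}\end{cases}$$

*Then every sequence generated by Algorithm 3.1 has $\alpha_k=1$ for all large $k$, and*

$$\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^{\nu}). \tag{3.7}$$

*In particular, the convergence is always Q-superlinear. It is Q-quadratic if $p\le1/2$ or if $x^*$ is strictly complementary, that is, $I=\emptyset$.*

*Proof.* Let $\varepsilon_k=\|w^k-w^*\|$, which tends to $0$ by Theorem 3.1. Since $H$ is Lipschitz near $w^*$, (3.3) gives $b^k=O(\varepsilon_k^2)$. Adding (3.1) and (3.6), we obtain

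$$H'(w^k)(w^k+d^k-w^*)=S(w^k)+O(\varepsilon_k^2). \tag{3.8}$$

For $i\in I$ we have $\phi(t^k,z_i^k)=O(\varepsilon_k)$, so the right side is $O(\varepsilon_k^\nu)$. By (2.5), $\|w^k+d^k-w^*\|=O(\varepsilon_k^\nu)$. Since $\nu>1$, and $\varepsilon_k\le C\|H(w^k)\|$ by (2.4), it follows that

$$\|H(w^k+d^k)\|=O(\varepsilon_k^\nu)=o(\|H(w^k)\|).$$

As $1-2\sigma(1-\theta)>0$, the test (3.2) accepts $\alpha=1$ for all large $k$. This gives (3.7). $\square$

*Remark 1.* Whenever $\nu<2$, the map $H$ fails to be strongly semismooth at $w^*$, contrary to [10, Proposition 2.5]. Indeed, that property would make the left side of (3.6) $O(\|w-w^*\|^2)$; see [4, section 7.4]. Choose $i\in I$ with $M_i\ne0$, let $e_i$ be the $i$th unit vector, and take $w=w^*+(s^2,se_i)$ with $s\downarrow0$. Then $\|w-w^*\|\sim s$, while $\|S(w)\|\sim(r-1)\|M_i\|s^r$ with $r<2$. So Theorem 3.2 gives the quadratic rate in every case to which the argument of [10] applies.

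## 4. A degenerate example

We show that the exponent $1/p$ in Theorem 3.2 cannot be raised in general. This is so even for a positive definite $M$, exact linear solves, and the starting point $z^0=0$ used in the experiments of [10].

*Example 1.* Let $n=1$, $M=B=1$, $q=0$, and $p\in(\frac12,1)$. Then $F(x)=x+x^p$, $G(t,z)=\phi(t,z)^r+z$, and $w^*=0$.

**PROPOSITION 4.1.** *Apply Algorithm 3.1 to Example 1 with any admissible parameters, any $z^0\ge0$, and $R_k=0$ for all $k$. Then there is a $c>0$ such that*

$$\|w^{k+1}\|\ge c\,\|w^k\|^{1/p}\qquad\text{for all large }k.$$

*Consequently $\|w^{k+1}-w^*\|/\|w^k-w^*\|^2\to\infty$, and the estimate (3.13) of [10, Theorem 3.2] fails.*

*Proof.* Since $\phi$ is nonnegative and convex and $r>1$, the function $G$ is convex. By (3.1), $G'(w^k)d^k=-G(w^k)$, so

$$G(w^{k+1})\ge(1-\alpha_k)G(w^k).$$

As $G(w^0)>0$, we have $G(w^k)\ge0$ for all $k$.

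Let $y_k=\phi(t^k,z^k)$. By Theorem 3.1, $y_k\le1$ for large $k$. For such $k$, the inequality $G(w^k)\ge0$ and property (a) give

$$-y_k\le-y_k^r\le z^k\le y_k,\qquad (t^k)^2=y_k(y_k-z^k)\le2y_k^2 .$$

Hence $\|w^k\|\le\sqrt3\,y_k$. Unit steps are eventually taken by Theorem 3.2, so (3.8) yields

$$\|H'(w^k)\|\,\|w^{k+1}\|\ge(r-1)\,3^{-r/2}\|w^k\|^r-O(\|w^k\|^2).$$

The Jacobians $H'(w^k)$ are bounded because $H$ is Lipschitz near $0$. Since $1<r<2$ and $0\neq w^k\to0$, the claim follows. $\square$

## 5. Conclusions

For a $P_0$-matrix $M$, the analysis of the method of [10] reduces to Lemma 2.1 and elementary calculus.

1. The lemma gives bounded level sets and the estimate (2.4). Together with the standard line search argument, these yield existence, uniqueness, and convergence of the whole sequence.
2. The expansion (3.6) isolates the only term that can slow the Newton step. The rate is Q-quadratic if $p\le1/2$ or if $M_i=0$ at every degenerate index, and in particular under strict complementarity.
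3. In the remaining case the order is at least $1/p$, and Example 1 shows that no higher order holds in general.

## REFERENCES

[1] G. ALEFELD AND X. CHEN, *A regularized projection method for complementarity problems with non-Lipschitzian functions*, Math. Comp., 77 (2008), pp. 379–395.

[2] X. CHEN, *A superlinearly and globally convergent method for reaction and diffusion problems with a non-Lipschitzian operator*, Computing Suppl., 15 (2001), pp. 79–90.

[3] F. FACCHINEI AND C. KANZOW, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim., 37 (1999), pp. 1150–1161.

[4] F. FACCHINEI AND J. S. PANG, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag, New York, 2003.

[5] C. KANZOW, *Some noninterior continuation methods for linear complementarity problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 851–868.

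[6] L. QI, D. SUN, AND G. ZHOU, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Program., 87 (2000), pp. 1–35.

[7] L. QI AND J. SUN, *A nonsmooth version of Newton's method*, Math. Program., 58 (1993), pp. 353–367.

[8] S. M. ROBINSON, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[9] I. W. SANDBERG AND A. N. WILLSON, JR., *Some theorems on properties of DC equations of nonlinear networks*, Bell System Tech. J., 48 (1969), pp. 1–34.

[10] G. ZHOU, L. CACCETTA, AND K. L. TEO, *A superlinearly convergent method for a class of complementarity problems with non-Lipschitzian functions*, SIAM J. Optim., 20 (2010), no. 4, DOI 10.1137/080726690.
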